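# On the global asymptotic sufficiency of generalized expectations for Gaussian data whose population spectrum fills a compact interval

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much is lost when a population spectral distribution is estimated from a small number of generalized expectations. The data are $n$ real Gaussian vectors of dimension $p\asymp n$. The population eigenvalues lie in a fixed interval $[a,b]\subset(0,\infty)$, and their distribution has a density bounded below there, up to an error $(\log n)^{-3}$ on each subinterval. No smoothness or parametric form is assumed. We prove that, over this whole class, observing all the sample eigenvalues is within Le Cam distance $n^{-\delta}$ of an explicit Gaussian experiment of dimension $O(\log n)$. The first $O(\log n)$ sample moments are asymptotically sufficient. The order of the dimension is optimal, and the number of bits needed for sufficiency is of order $(\log n)^2$. Near the unbounded inverse cubic law used for stock returns, polynomially many bits are needed.

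**Keywords** Large sample covariance matrix · Population spectral distribution · Generalized expectation estimation · Asymptotic equivalence · Le Cam distance · Sufficiency

## 1 Introduction

Suppose that $\mathbf x_1,\dots,\mathbf x_n$ are independent $N_p(0,\Sigma)$ vectors, with $p$ of the same order as $n$, and put $S_n=n^{-1}\sum_t\mathbf x_t\mathbf x_t^{\top}$. The eigenvalues $\sigma=(\sigma_1,\dots,\sigma_p)$ of $\Sigma$ define the population spectral distribution (PSD)
$$H_\sigma=\frac1p\sum_{j=1}^p\delta_{\sigma_j}.$$
Recovering it from the eigenvalues $\lambda$ of $S_n$ is a deconvolution problem.

Many methods begin by reducing $\lambda$ to a few linear statistics. El Karoui (2008) uses values of the Stieltjes transform, and Mestre (2008) uses contour integrals. Bai et al. (2010) and Kong and Valiant (2017) use moments. Rao et al. (2008) treat a fixed number of sample moments as Gaussian and maximize the resulting likelihood. Li and Yao (2015) estimate generalized expectations $H(f)=\int f\,dH$ of analytic test functions and prove a central limit theorem at rate $n$. Deitmar (2025) obtains the rate $n^{\varepsilon-1}$ in a nonparametric setting, for functions analytic on a large enough domain.

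These results describe the chosen statistics. They do not say what has been discarded, or how many test functions are needed when the PSD is not parametric. The obstacle is the exact likelihood of $\lambda$, which contains a spherical integral with logarithm of order $n^2$. Its leading term is known (Guionnet and Zeitouni, 2002), and so are expansions at small coupling in the unitary case (Guionnet and Novak, 2015). Statistical comparisons require likelihood ratios with relative error $o(1)$. These are available for finite-rank alternatives (Onatski et al., 2013; Johnstone and Onatski, 2020; Banerjee and Ma, 2022). For the analogous problem on quantum states, moment matching gives pairs of indistinguishable spectral ensembles (Fanizza et al., 2026).

We answer both questions for spectra in a fixed interval $[a,b]\subset(0,\infty)$ with density bounded below, in the sense of Assumption (c). A single randomization, which does not know $\sigma$, regenerates all the sample eigenvalues from $O(\log n)$ estimated generalized expectations, with vanishing error in total variation. These estimates may in turn be replaced by an exactly Gaussian vector. Every decision problem about the spectrum with bounded loss thus reduces to a Gaussian one.

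This is a global equivalence in the sense of Brown and Low (1996), Nussbaum (1996) and Golubev et al. (2010). It holds over the entire class, in which all $p$ eigenvalues are unknown, and in contrast with those theorems it needs no smoothness. To our knowledge, no global result of this kind was known for sample eigenvalues with $p\asymp n$.

The proof avoids evaluating the spherical integral. Its starting point is an exact identity: divided differences of the score, taken over the population eigenvalues, are conditional expectations of cycles in the data. Cycles also appear in the estimators of Kong and Valiant (2017) and in the likelihood expansions of Banerjee and Ma (2022). Here the identity shows that the score is almost an analytic function of the eigenvalue being varied.

Section 2 defines the Gaussian experiment and Sect. 3 states the main theorems. Section 4 gives the size of the experiment and an application to testing. Section 5 discusses the inverse cubic model. The proofs are in Sect. 6.

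## 2 Generalized expectations and a Gaussian experiment

Let $\mathcal F_q$ be the space of real polynomials of degree at most $q$ that vanish at zero. The generalized expectations, multiplied by $p$, form an element $m_\sigma$ of the dual space $\mathcal F_q^*$:
$$m_\sigma(f)=pH_\sigma(f)=\operatorname{tr}f(\Sigma).$$
With $(n)_k=n(n-1)\cdots(n-k+1)$, define linear maps $U$ and $T$ on $\mathcal F_q$ by
$$U(x^k)=\frac1{(n)_k}\sum_{t_1,\dots,t_k\ \rm distinct}\operatorname{tr}(\mathbf x_{t_1}\mathbf x_{t_1}^\top\cdots\mathbf x_{t_k}\mathbf x_{t_k}^\top),\qquad T(f)=E[U(f)\mid\lambda].$$
Both are unbiased for $m_\sigma$. The statistic $U(x^k)$ is a polynomial of degree $k$ in the $n\times n$ Gram matrix of the data. Given $\lambda$, that matrix is uniform on its orthogonal conjugacy class. Hence $T(x^k)$ does not depend on $\Sigma$ and is a polynomial in $\operatorname{tr}S_n,\dots,\operatorname{tr}S_n^k$. The estimators $\widehat H(x^k)$, $k\le q$, of Li and Yao (2015) are in one-to-one correspondence with the first $q$ of these traces.

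Write $g[t_1,\dots,t_k]$ for the divided difference of $g$, and put $\nu=n^{-1}\sum_j\sigma_j^2\delta_{\sigma_j}$. Define
$$V_\sigma(f,e)=\sum_{k\ge1}\frac2k\int f'[t_1,\dots,t_k]\,e'[t_1,\dots,t_k]\,d\nu^{\otimes k},\qquad\|f\|_\sigma^2=V_\sigma(f,f).\tag{1}$$
Up to the factor $(p/n)^2$, this is the covariance of Li and Yao (2015), which derives from Bai and Silverstein (2004), rewritten in the variable $u=-1/\underline s(z)$. It is positive definite on $\mathcal F_q$ for the spectra considered below (Lemma 1). The dual inner product and norm on $\mathcal F_q^*$ are written $\langle\cdot,\cdot\rangle_\sigma$ and $|\cdot|_\sigma$.

Let $P_\sigma$ be the law of $\lambda$, and let $\mathsf p_\sigma$ be its density with respect to the law under $\Sigma=I$. We compare the experiments
$$\mathcal E_n:\ \lambda\sim P_\sigma,\qquad\qquad\mathcal G_{n,q}:\ Y\sim N_q(m_\sigma,V_\sigma).$$
The deficiency of a family $(P'_\sigma)$ with respect to $(P''_\sigma)$ is $\inf_Q\sup_\sigma\|P'_\sigma Q-P''_\sigma\|_{TV}$, where $Q$ ranges over Markov kernels. The Le Cam distance $\Delta$ is the larger of the two deficiencies.

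## 3 Asymptotic properties

Fix $0<a<b$, $0<c_0\le c_1$ and $0<\kappa\le1/(b-a)$.

**Assumption (a).** The dimension satisfies $c_0\le p/n\le c_1$.

**Assumption (b).** The observations are independent real $N_p(0,\Sigma)$ vectors. The eigenvectors of $\Sigma$ are arbitrary and unknown.

**Assumption (c).** The parameter $\sigma$ ranges over
$$\Theta_n=\big\{\sigma\in[a,b]^p:\ H_\sigma(I)\ge\kappa|I|-(\log n)^{-3}\text{ for all intervals }I\subset[a,b]\big\}.\tag{2}$$

For large $n$, this class contains the quantiles of every distribution on $[a,b]$ that dominates $\kappa$ times Lebesgue measure. Such a distribution may have atoms or a singular part.

**Theorem 1** *Under Assumptions (a)–(c) there are $A_0,\delta>0$, depending only on $a,b,\kappa,c_0,c_1$, with the following property. Fix $A\ge A_0$ and put $q=\lceil A\log n\rceil$. For all large $n$,*

(i) $\Delta(\mathcal E_n,\mathcal G_{n,q})\le n^{-\delta}$;

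(ii) *there is a Markov kernel, independent of $\sigma$, that transforms $(\operatorname{tr}S_n,\dots,\operatorname{tr}S_n^q)$ into a vector whose law is within $n^{-\delta}$ of $P_\sigma$ in total variation, for every $\sigma\in\Theta_n$.*

The main step is a likelihood expansion. It holds up to distances that are polynomially large compared with the noise.

**Theorem 2** *In the setting of Theorem 1, put $R=n^{5\delta}$. Let $\sigma,\sigma'\in\Theta_n$ be such that $\theta=m_{\sigma'}-m_\sigma$ satisfies $|\theta|_\sigma\le R$. Define*
$$\ell(y)=\langle\theta,y-m_\sigma\rangle_\sigma-\tfrac12|\theta|_\sigma^2,\qquad B=\{|T-m_\sigma|_\sigma\le3R\}.$$
*Then, for all large $n$,*
$$\int\big|\mathsf p_{\sigma'}-\mathbf 1_B\,e^{\ell(T)}\,\mathsf p_\sigma\big|\le R^{-1}.$$

In particular, two spectra in $\Theta_n$ with the same first $q$ moments are asymptotically indistinguishable.

**Corollary 1** *In the setting of Theorem 1, take any subset of $\Theta_n$ and any loss with values in $[0,1]$ that depends on $\Sigma$ only through its spectrum. The minimax risk based on the full data differs from that in $\mathcal G_{n,q}$ by at most $n^{-\delta}$.*

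Indeed, the maximal risk over the eigenvectors is at least the Haar average. Under that average, the law of the data given $\lambda$ is free of $\sigma$. So the full data and $\lambda$ have the same minimax risk, and Theorem 1 applies.

We have not optimized $\delta$, and we make no claim about the computational cost of the kernels.

## 4 The size of the experiment and a goodness-of-fit test

**Theorem 3** *Under Assumptions (a)–(c) there are constants $C,c>0$ such that the following hold as $n\to\infty$.*

(i) *Some function of $\lambda$ with at most $\exp(C\log^2n)$ values has deficiency tending to $0$ with respect to $\mathcal E_n$.*

(ii) *Every function of $\lambda$ with at most $\exp(c\log^2n)$ values has deficiency tending to $1$.*

(iii) *If $q'\le c\log n$, then $\liminf\Delta(\mathcal E_n,\mathcal G_{n,q'})\ge1/2$.*

Li and Yao (2015) compare fitted models through a distance between the observed and predicted sample spectra. Theorem 1 gives the exact detection rate for a specified spectrum, in the distance $|\cdot|_\sigma$.

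**Corollary 2** *In the setting of Theorem 1, let $\sigma^0$ satisfy (2) with $(\log n)^{-3}$ halved. Consider testing $\sigma^0$ against all $\sigma\in\Theta_n$ with $|m_\sigma-m_{\sigma^0}|_{\sigma^0}\ge d_n$. The minimax sum of the two error probabilities tends to $0$ if $d_n/(\log n)^{1/4}\to\infty$. It tends to $1$ if $d_n/(\log n)^{1/4}\to0$.*

## 5 The inverse cubic model

For stock returns, Li and Yao (2015) use a PSD with infinite variance. Its quantiles are
$$\sigma_j^0=2\alpha-1+(1-\alpha)\sqrt{(p+1)/j},\qquad j=1,\dots,p,$$
where we fix $0<\alpha<1$. This model lies outside Assumption (c). The next result shows that Theorem 3(i) fails in its neighbourhood, so the assumption cannot simply be dropped.

**Proposition 1** *Assume (a) and (b), and let $k=\lfloor n^{1/6}\rfloor$. Consider the $2^k$ spectra obtained by multiplying an arbitrary subset of $\sigma^0_1,\dots,\sigma^0_k$ by $1+1/(10k)$. The sample eigenvalues identify the true spectrum with probability tending to one, uniformly over this family. Hence a statistic with at most $2^{k/2}$ values has deficiency tending to one on it.*

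## 6 Proofs

The constants $C,c>0$ and $\rho\in(0,1)$ depend only on $a,b,\kappa,c_0,c_1$ and may change from line to line. We take $A_0\ge1$ and $n$ large. Let $\Theta_n^+$ be defined by (2) with $(\log n)^{-3}$ doubled. Unless stated otherwise, $\sigma\in\Theta_n^+$. Put
$$\epsilon=(\log n)^{-2},\qquad K=\lceil(\log n)^8\rceil,$$
and let $r\le n^{1/25}$ be a positive even integer. By invariance we take $\Sigma$ diagonal and write $x_{jt}=\sqrt{\sigma_j}\,w_{jt}$, with independent standard normal $w_{jt}$.

### 6.1 Lemmas

Define
$$\phi(u,\zeta)=\int\frac{d\nu(t)}{(u-t)(\zeta-t)},\qquad\Phi(u)=\phi(u,\bar u),\qquad\Omega_s=\{\Phi>1+s\},\qquad\Gamma_s=\partial\Omega_s.$$
We write $\Omega=\Omega_0$ and $\Gamma=\Gamma_0$. The exterior of $\Omega$ is the usual domain of Marčenko–Pastur inversion; see Deitmar (2025). We use repeatedly that $|\phi(u,\zeta)|^2\le\Phi(u)\Phi(\zeta)$ and
$$g[t_1,\dots,t_k]=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{g(u)\,du}{\prod_l(u-t_l)}.\tag{3}$$

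**Lemma 1** *There are constants $\eta>0$, $M\ge\max(b,1)$ and $0<\delta_0\le1/100$ such that:*

(i) *For $|s|\le1/2$, $\Gamma_s$ is an analytic Jordan curve of length at most $C$ that encloses the $\eta$-neighbourhood of $[a,b]$. The function $\min(\Phi,2)$ is $C$-Lipschitz. The interior and exterior Riemann maps of $\Gamma$ extend conformally to a fixed annulus around the unit circle, with derivatives between $c$ and $C$ in modulus.*

(ii) *For $f\in\mathcal F_q$, $\sup_\Omega|f'|\le Cq\|f\|_\sigma$, and the coefficients of $f$ are at most $C^q\|f\|_\sigma$ in modulus. Also $\|x^k\|_\sigma\le M^k$.*

(iii) *Put $|y|_*=\max_{k\le q}M^{-k}|y(x^k)|$, so that $|y|_*\le|y|_\sigma$. If $\sigma,\sigma'\in\Theta_n^+$ and $|m_\sigma-m_{\sigma'}|_*\le\sqrt n$, then*
$$|V_{\sigma'}(f,f)-V_\sigma(f,f)|\le n^{-\delta_0}V_\sigma(f,f),\qquad f\in\mathcal F_q.$$

*Proof* (i) For a small constant $\eta$, the lower bound on $H_\sigma$ gives
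$$\int\frac{d\nu(t)}{(x-t)^2+\eta^2}\ge8,\qquad x\in[a,b].\tag{4}$$
So $\Phi\ge4$ within distance $\eta$ of $[a,b]$. Outside this neighbourhood, $\Phi$ is real analytic with bounded derivatives. It decreases to zero along each outward normal ray of the segment $[a,b]$, with slope at most $-c$ as long as $\Phi\ge1/2$. This gives the first two claims.

By the implicit function theorem, the equation $\phi(u,\overline{u^*})=1$ defines the Schwarz reflection $u\mapsto u^*$ on a collar of $\Gamma$ of constant width. The measures on $[a,b]$ of mass at most $c_1b^2$ that satisfy (4) form a weakly compact set. On this set $\Gamma$ varies continuously. So do its Riemann maps, normalized at $(a+b)/2$ and at $\infty$, uniformly up to the boundary (Radó's theorem; see Pommerenke, 1992). Reflection and Koebe's distortion theorem give the last claim.

(ii) For $\omega\in\Gamma$, the measure $|\omega-t|^{-2}d\nu(t)$ is a probability. Draw the nodes independently from it in Newton's formula
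$$f'(\omega)=\sum_{k\le q}f'[t_1,\dots,t_k]\prod_{l<k}(\omega-t_l),$$
and take expectations. By the Cauchy–Schwarz inequality, the $k$th term is at most $C(\int f'[t_1,\dots,t_k]^2d\nu^{\otimes k})^{1/2}$. The sum is therefore at most $Cq\|f\|_\sigma$. The maximum principle and Cauchy's estimates give the first two bounds. The third is immediate from (1).

(iii) For $u,\zeta\in\Gamma$, the function $t^2/((u-t)(\zeta-t))$ is analytic and bounded on a fixed neighbourhood of $[a,b]$. Its Chebyshev approximation of degree $k$ has error at most $C\rho^k$ and coefficients at most $C^k$. Writing $\phi'$ for the kernel of $\sigma'$, we get $|\phi-\phi'|\le C\rho^k+C^kn^{-1/2}$ on $\Gamma\times\Gamma$. Take $k$ to be a small multiple of $\log n$. The bound becomes $n^{-2\delta_0}$ for some $\delta_0>0$. By (3),
$$V_{\sigma'}(f,f)=\sum_{k\le q}\frac2k\,\frac1{(2\pi\mathrm i)^2}\oint_\Gamma\oint_\Gamma f'(u)f'(\zeta)\,\phi'(u,\zeta)^k\,du\,d\zeta,$$
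and likewise for $\sigma$. Since $|\phi|\le1$ on $\Gamma\times\Gamma$, part (ii) bounds the difference by $Cq^3n^{-2\delta_0}\|f\|_\sigma^2$. □

A velocity $v\in\mathbb R^p$ of the population eigenvalues defines
$$h_v(\zeta)=\sum_j\frac{v_j}{\zeta-\sigma_j},\qquad\theta_v(e)=\sum_jv_je'(\sigma_j)=\frac1{2\pi\mathrm i}\oint_\Gamma e'h_v\,d\zeta.$$
Let $f_v\in\mathcal F_q$ be determined by $V_\sigma(f_v,\cdot)=\theta_v$ on $\mathcal F_q$. For $f$ analytic near $\overline\Omega$, put
$$h^f(\zeta)=\sum_{k\ge1}\frac1{k\pi\mathrm i}\oint_\Gamma f'(u)\,\phi(u,\zeta)^k\,du.\tag{5}$$
If $f\in\mathcal F_q$, the terms with $k>q$ vanish, and $V_\sigma(f,e)=(2\pi\mathrm i)^{-1}\oint_\Gamma e'h^f\,d\zeta$.

**Lemma 2** *If $A_0$ is large enough and $\|v\|_1\le n^2$, then $\sup_{\Gamma_\epsilon}|h^{f_v}-h_v|\le n^{-1/2}$.*

*Proof* Let $\chi$ be the interior Riemann map, chosen real on the real axis. On a fixed annulus, $h_v(\chi(\xi))=\sum_{k\in\mathbb Z}h_k\xi^k$, with real coefficients satisfying $|h_k|\le Cn^2\rho^{|k|}$. Define $f$ by
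$$f(\chi(\xi))=-\tfrac12\sum_{k\ge1}(h_k-h_{-k})\xi^k.$$
Then $f$ is analytic and bounded by $Cn^2$ on a neighbourhood of $\overline\Omega$ of constant width, and $f+h_v/2$ is real on $\Gamma$.

We claim that $h^f=h_v$. Put $z(u)=u+\int(u-t)^{-1}d\nu(t)$, so that
$$z(u)-z(\zeta)=(u-\zeta)(1-\phi(u,\zeta)).$$
Let $\zeta\notin\overline\Omega$. Sum the logarithmic series in (5), integrate by parts, and use $\oint_\Gamma f(u)(u-\zeta)^{-1}du=0$. This gives
$$h^f(\zeta)=\frac1{\pi\mathrm i}\oint_\Gamma\frac{f(u)\,dz(u)}{z(u)-z(\zeta)}.$$
On $\Gamma$, both $z$ and $f+h_v/2$ are real, and so they take equal values at conjugate points. The contribution of $f+h_v/2$ therefore cancels between the two halves of $\Gamma$, and we may replace $f$ by $-h_v/2$. Outside $\Omega$ the new integrand is $O(u^{-2})$ at infinity, and its only pole is $u=\zeta$. The residue theorem proves the claim outside $\overline\Omega$.

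Move the contour in (5) to $\Gamma_{-s}$, for a small constant $s>0$. The $k$th term is then at most $Cn^2\rho^k$ on and outside $\Gamma_\epsilon$. So the claim extends to $\Gamma_\epsilon$ by analytic continuation.

Truncating the Faber series of $f$ gives $\tilde f\in\mathcal F_q$ with $\sup_\Gamma|f'-\tilde f'|\le Cn^2\rho^q$ (Gaier, 1987). For $k\le q$ we have $|\phi|^k\le2$ on $\Gamma\times\Gamma_\epsilon$. Hence, for $A_0$ large,
$$\sup_{\Gamma_\epsilon}|h^{\tilde f}-h_v|\le Cqn^2\rho^q\le n^{-2}.$$
The same bound holds on $\Gamma$ by the maximum principle. By Lemma 1(ii), $|V_\sigma(\tilde f-f_v,e)|\le Cqn^{-2}\|e\|_\sigma$ for all $e\in\mathcal F_q$. Thus $\|\tilde f-f_v\|_\sigma\le n^{-1}$. Finally, (5) gives $|h^{\tilde f-f_v}|\le Cq^2n^{-1}$ on $\Gamma_\epsilon$. □

For row indices $J=(j_1,\dots,j_k)$ and column indices $\mathbf t=(t_1,\dots,t_k)$, put $j_{k+1}=j_1$ and
$$\sigma_J=\prod_l\sigma_{j_l},\qquad w_{J,\mathbf t}={:}\prod_{l=1}^kw_{j_lt_l}w_{j_{l+1}t_l}{:}\,,\qquad W(\beta)=n^{-k}\sum_{J,\mathbf t}\beta(J,\mathbf t)\,w_{J,\mathbf t}.$$
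The colons denote the Wick product, that is, the corresponding product of Hermite polynomials. A tuple is called *distinct* if its entries are distinct.

Fix a large constant $D\ge1$. Call $\beta$ *admissible* if $|\beta|$ is bounded by an average of products $\prod_ld_l(j_l)$, where $0\le d_l\le D$ and $n^{-1}\sum_jd_l(j)^2\le1$. The next proof is a diagram count of the kind used by Feldheim and Sodin (2010).

**Lemma 3** *Let $\beta$ be admissible of order $k\le2K$.*

(i) $\|W(\beta)\|_{L^r}\le C\sqrt{kr}$.

(ii) *If $\beta$ vanishes whenever $J$ and $\mathbf t$ are both distinct, then $\|W(\beta)\|_{L^r}\le n^{-1/12}$.*

(iii) *If $\beta,\beta'$ are real and admissible, of orders at most $q$, then $\operatorname{Var}(\nabla W(\beta)\cdot\nabla W(\beta'))\le4q^2n^{-1/3}$. Here $\nabla$ is the gradient in $(w_{jt})$.*

*Proof* Expand $E|W(\beta)|^r$ by Wick's formula. Draw each factor as a polygon whose $2k$ sides are the variables $w$ and whose corners carry row and column indices alternately. A pairing matches each side with a side of a different polygon. It thereby identifies the corners into classes of size at least two.

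Allot the factor $n^{-m/2}$ to a class of size $m$, and sum over its index. The result is at most $(D/\sqrt n)^{m-2}$. Call a corner *singular* if its class has size at least three. A pairing with $s$ singular corners contributes at most $(D/\sqrt n)^{s/3}$.

At a nonsingular corner, two adjacent sides are matched with two adjacent sides. So a polygon without singular corners is glued entirely to one other such polygon, in one of at most $2k$ ways. Each such pair contributes at most $g=1$. In case (ii), two row indices or two column indices of the pair must coincide, and it contributes at most $g=k^2D^2/n$.

The remaining polygons, say $r'$ of them, are cut by their $s\ge r'$ singular corners into $s$ arcs. These arcs are glued in pairs. There are at most $(2kr)^s(2s)^{s/2}\le(4kr)^{3s/2}$ ways to choose the corners and glue the arcs. Summing over $s$, these polygons contribute at most $2y^{r'}$, where
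$$y=(4kr)^{3/2}(D/\sqrt n)^{1/3}\le n^{-1/12}/4,$$
because $kr\le n^{1/20}$. Therefore
$$E|W(\beta)|^r\le2\sum_{r'}\binom r{r'}(2krg)^{(r-r')/2}y^{r'}=2\big(\sqrt{2krg}+y\big)^r.$$
This proves (i) and (ii).

The variance in (iii) is a sum over connected pairings of four polygons, with one marked link in each of the two scalar products. There are at most $4q^2$ ways to mark the links. In a connected pairing every polygon has a singular corner. So the pairings contribute at most $2y^4\le n^{-1/3}$ in total. □

Let $\psi_j=\partial_{\sigma_j}\log\mathsf p_\sigma(\lambda)$. When $\sigma$ is distinct, we regard $\psi$ as a random function on the nodes $\sigma_1,\dots,\sigma_p$. We write $\psi[J]$ for its divided difference on the nodes indexed by $J$, and similarly $f'[J]$.

**Lemma 4** *If $\sigma$ and $J$ are distinct, then*
$$2\sigma_J\,\psi[J]=E\Big[\sum_{\mathbf t}w_{J,\mathbf t}\,\Big|\,\lambda\Big].\tag{6}$$

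*Proof* Let $E_{ij}$ be the matrix units, and consider
$$\Sigma(s)=\Sigma+\sum_{l=1}^ks_l\,(E_{j_lj_{l+1}}+E_{j_{l+1}j_l}).$$
We compute the mixed derivative $\partial_{s_1}\cdots\partial_{s_k}$ of the density of $\lambda$ at $s=0$ in two ways.

On the Gaussian density of the data, $\partial_{s_l}$ acts as $\sum_t\partial_{x_{j_lt}}\partial_{x_{j_{l+1}t}}$, by the heat equation. The mixed derivative therefore multiplies this density by $\sigma_J^{-1}\sum_{\mathbf t}w_{J,\mathbf t}$. It multiplies $\mathsf p_\sigma$ by the conditional expectation of the same quantity given $\lambda$.

On the other hand, modulo terms divisible by some $s_l^2$,
$$\det(u-\Sigma(s))=\det(u-\Sigma)\Big(1-\frac{2s_1\cdots s_k}{\prod_l(u-\sigma_{j_l})}\Big).$$
This includes the cases $k=1,2$. Simple roots depend smoothly on the coefficients. So, modulo the same terms, $\sigma_{j_l}$ moves by $2s_1\cdots s_k/\prod_{i\ne l}(\sigma_{j_l}-\sigma_{j_i})$ and the other eigenvalues stay fixed. The density of $\lambda$ depends only on the eigenvalues. Its mixed derivative is therefore $2\psi[J]\,\mathsf p_\sigma$. □

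The next lemma says that a motion of the eigenvalues is invisible when its Cauchy transform is small near $\Gamma$, even if the motion itself is large.

**Lemma 5** *If $\sigma$ is distinct, then for every $v\in\mathbb R^p$,*
$$\Big\|\sum_jv_j\psi_j\Big\|_{L^r}\le n^{1/40}\sup_{\Gamma_\epsilon}|h_v|+e^{-(\log n)^3}\|v\|_1.$$

*Proof* For $\omega\in\Gamma$, the weights $\pi_\omega(j)=\sigma_j^2/(n|\omega-\sigma_j|^2)$ form a probability distribution with masses at most $C/n$. Put
$$\varrho_\omega(\zeta)=\int\frac{|\zeta-t|^2}{|\omega-t|^4}\,d\nu(t).$$
A point $\zeta\in\overline\Omega_\epsilon$ is at distance at least $c\epsilon$ from $\Gamma$. If $\omega\in\Gamma$ lies vertically above it, then
$$\varrho_\omega(\zeta)=1-\big((\operatorname{Im}\omega)^2-(\operatorname{Im}\zeta)^2\big)\int|\omega-t|^{-4}d\nu\le1-2c_2\epsilon^2$$
for a constant $c_2>0$. Say that $\omega$ *suits* $\zeta$ if $\varrho_\omega(\zeta)\le1-c_2\epsilon^2$. Since $\varrho_\omega$ is Lipschitz on bounded sets, the same $\omega$ suits every point of a disc of radius $c\epsilon^2$ around $\zeta$.

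*Local interpolants.* Draw $J=(j_1,\dots,j_K)$ independently from $\pi_\omega$, conditionally on being distinct. The conditioning event has probability at least $1/2$. Let $L_J$ be the polynomial interpolating $\psi$ on $J$. Let $\Psi_\omega$ be its average over $J$, with the data held fixed. By Newton's formula,
$$L_J(\zeta)=\sum_{k\le K}\psi[j_1,\dots,j_k]\prod_{l<k}(\zeta-\sigma_{j_l}).$$
By (6), the average of the $k$th term is $E[W(\beta)\mid\lambda]$, where
$$|\beta|\le C\prod_{l<k}d(j_l),\qquad d(j)=\frac{\sigma_j|\zeta-\sigma_j|}{|\omega-\sigma_j|^2},\qquad\frac1n\sum_jd(j)^2=\varrho_\omega(\zeta).$$
If $\omega$ suits $\zeta$, Lemma 3(i) bounds this term in $L^r$ by $C\sqrt{kr}\,(1-c_2\epsilon^2)^{k/2}$. Hence
$$\|\Psi_\omega(\zeta)\|_{L^r}\le CK^{3/2}\sqrt r.\tag{7}$$

*Agreement.* Suppose that $\omega$ and $\omega'$ both suit $\zeta$. Draw the corresponding $J$ and $J'$ independently. Let $i_1,i_2,\dots$ be the entries of $J'$ outside $J$, in their original order. Then
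$$L_{J\cup J'}(\zeta)-L_J(\zeta)=\sum_k\psi[J,i_1,\dots,i_k]\prod_{l\le K}(\zeta-\sigma_{j_l})\prod_{l<k}(\zeta-\sigma_{i_l}).$$
Given $J$, the probability that the list begins with prescribed $i_1,\dots,i_k$ is at most
$$2\prod_{l\le k}\frac{\pi_{\omega'}(i_l)}{1-\pi_{\omega'}(J)}\le4\prod_{l\le k}\pi_{\omega'}(i_l).$$
The preceding estimate applies again, and every term now has at least $K$ contracting factors. Exchanging the roles of $J$ and $J'$, we obtain
$$\|\Psi_\omega(\zeta)-\Psi_{\omega'}(\zeta)\|_{L^r}\le e^{-c(\log n)^4}.\tag{8}$$
Similarly,
$$\psi_j-L_J(\sigma_j)=\mathbf 1_{\{j\notin J\}}\,\psi[J,j]\prod_{l\le K}(\sigma_j-\sigma_{j_l}).$$
Fixing the last index costs only a factor $Cn$ in $\beta$. So, if $\omega$ suits $\sigma_j$,
$$\|\psi_j-\Psi_\omega(\sigma_j)\|_{L^r}\le e^{-c(\log n)^4}.\tag{9}$$

*Gluing.* Take a smooth partition of unity $(\chi_i)$ near $\overline\Omega_\epsilon$, subordinate to the discs above, with $\sum_i|\nabla\chi_i|\le C\epsilon^{-2}$. Put $\Psi=\sum_i\chi_i\Psi_{\omega_i}$. Since $\sum_i\bar\partial\chi_i=0$, (8) gives $\|\bar\partial\Psi(\zeta)\|_{L^r}\le e^{-c(\log n)^4}$ on $\overline\Omega_\epsilon$. The Cauchy–Pompeiu formula yields
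$$\sum_jv_j\Psi(\sigma_j)=\frac1{2\pi\mathrm i}\oint_{\Gamma_\epsilon}\Psi h_v\,d\zeta-\frac1\pi\iint_{\Omega_\epsilon}h_v\,\bar\partial\Psi.$$
Now use (7), (9), Minkowski's inequality and $\iint_{\Omega_\epsilon}|h_v|\le C\|v\|_1$. □

**Lemma 6** *Let $A\ge A_0$.*

(i) *If the entries of $\sigma$ are at least $n^{-30}$ apart and $\|v\|_1\le n^2$, then*
$$\Big\|\sum_jv_j\psi_j-\langle\theta_v,T-m_\sigma\rangle_\sigma\Big\|_{L^r}\le n^{-1/14}(1+|\theta_v|_\sigma).$$

(ii) *If $\sigma\in\Theta_n$, then $E|T-m_\sigma|_\sigma^2\le2q$. If moreover $\xi\sim N(0,V_\sigma)$ is independent of the data and $n^{-1/100}\le\tau\le1$, the law of $T+\tau\xi$ is within $n^{-1/50}$ of $N(m_\sigma,(1+\tau^2)V_\sigma)$ in total variation.*

*Proof* Let $f\in\mathcal F_q$. Substitute $\mathbf x_t\mathbf x_t^\top=\Sigma+(\mathbf x_t\mathbf x_t^\top-\Sigma)$ in $U$, and collect the terms with $k$ centred factors. By cyclicity of the trace,
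$$U(f)-m_\sigma(f)=\sum_{k\le q}\frac1{k\,(n)_k}\sum_J\ \sum_{\mathbf t\ \rm distinct}\sigma_Jf'[J]\,w_{J,\mathbf t}.$$
Here we used that, for $f=x^i$, $f'[J]$ is $i$ times the complete symmetric polynomial of degree $i-k$ in the nodes. Define
$$\Lambda(f)=\sum_{k\le q}\frac1{kn^k}\sum_{J\ \rm distinct}\ \sum_{\mathbf t}\sigma_Jf'[J]\,w_{J,\mathbf t},$$
and let $\Lambda^\circ(f)$ be the same sum with $\mathbf t$ also distinct.

By (3) and Lemma 1(ii), $\sigma_Jf'[J]/(Cq\|f\|_\sigma)$ is admissible. The weights are $d(j)=\sigma_j/|u-\sigma_j|$, averaged over $u\in\Gamma$. Lemma 3 and $n^k/(n)_k=1+O(k^2/n)$ give
$$\|U(f)-m_\sigma(f)-\Lambda^\circ(f)\|_{L^r}+\|\Lambda(f)-\Lambda^\circ(f)\|_{L^r}\le n^{-1/13}\|f\|_\sigma.\tag{10}$$
For distinct $\sigma$, Lemma 4 gives
$$E[\Lambda(f)\mid\lambda]=\sum_{k\le q}\frac2{kn^k}\sum_{J\ \rm distinct}\sigma_J^2f'[J]\,\psi[J]=:\sum_jv_j^f\psi_j.\tag{11}$$
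The vector $v^f$ is obtained by expanding the divided differences $\psi[J]$.

(i) The function $h_{v^f}(\zeta)$ is obtained from (11) by replacing $\psi[J]$ with $\prod_l(\zeta-\sigma_{j_l})^{-1}$. Without the restriction to distinct $J$, this sum would be $h^f(\zeta)$. By (3), the omitted terms are at most $Cq^4n^{-1}\|f\|_\sigma$ on $\Gamma_\epsilon$. The separation of the nodes gives $\|v^f\|_1\le n^{32q}\|f\|_\sigma$.

Take $f=f_v$, so that $\|f\|_\sigma=|\theta_v|_\sigma$. Lemma 2, and Lemma 5 applied to $v-v^f$, show that
$$\Big\|\sum_jv_j\psi_j-E[\Lambda(f)\mid\lambda]\Big\|_{L^r}\le n^{-1/3}(1+\|f\|_\sigma).$$
Conditioning on $\lambda$ in (10) replaces $E[\Lambda(f)\mid\lambda]$ by $T(f)-m_\sigma(f)=\langle\theta_v,T-m_\sigma\rangle_\sigma$. This proves (i).

(ii) By continuity we may take $\sigma\in\Theta_n^+$ distinct. Put
$$V^\circ(f)=\sum_{k\le q}\frac2{kn^k}\sum_{J\ \rm distinct}\sigma_J^2f'[J]^2=\big(1+O(q^4/n)\big)\|f\|_\sigma^2,$$
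where the last equality follows from admissibility. For $k\ge2$, each monomial of $\Lambda^\circ(f)$ occurs $2k$ times, and different monomials are orthonormal. For $k=1$, the terms $w_{jt}^2-1$ have variance two. Thus $\operatorname{Var}\Lambda^\circ(f)=(1+O(q^2/n))V^\circ(f)$.

By (11) and the unbiasedness of $T$,
$$\operatorname{Cov}(T(f),\Lambda(f))=\sum_jv_j^ff'(\sigma_j)=V^\circ(f).$$
With (10) and the Cauchy–Schwarz inequality, this gives $\operatorname{Var}T(f)\ge(1-Cn^{-1/13})\|f\|_\sigma^2$. Also $\operatorname{Var}U(f)\le(1+Cn^{-1/13})\|f\|_\sigma^2$. Since $T(f)$ is an orthogonal projection of $U(f)$,
$$\|T(f)-m_\sigma(f)-\Lambda^\circ(f)\|_{L^2}\le Cn^{-1/26}\|f\|_\sigma.\tag{12}$$
The second moment bound follows.

Take a $V_\sigma$-orthonormal basis $f_1,\dots,f_q$. Put $F_i=\Lambda^\circ(f_i)$, and let $F_{ik}$ be its term of order $k$, which lies in the Wiener chaos of degree $2k$. Define
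$$\Xi_{ij}=\sum_k(2k)^{-1}\,\nabla F_{ik}\cdot\nabla F_j.$$
Gaussian interpolation and integration by parts (Nourdin and Peccati, 2012, Sect. 6.1) give, for standard normal $N$ and any smooth $g$ with bounded derivatives,
$$|Eg(F)-Eg(N)|\le\tfrac12\max_{i,j}\|\partial_{ij}g\|_\infty\sum_{i,j}E|\Xi_{ij}-\delta_{ij}|.$$
We have $E\Xi_{ij}=\operatorname{Cov}(F_i,F_j)=\delta_{ij}+O(q^4/n)$. By Lemma 3(iii), the sum is therefore at most $n^{-1/7}$.

Let $g$ be an indicator convolved with $N(0,\tau^2I)$. Its gradient is at most $1/\tau$ and its second derivatives are at most $C/\tau^2$. With (12), the total variation distance is at most $C\sqrt q\,n^{-1/26}/\tau+Cn^{-1/7}/\tau^2\le n^{-1/50}$. □

The last lemma provides straight lines in the space of moments. In it, $\|f\|=\sup_{[a,b]}|f'|$.

**Lemma 7**

(i) *Let $y\in\Theta_n^+$, and let $\theta\in\mathcal F_q^*$ satisfy $|\theta(f)|\le C\sqrt n\,\|f\|$. There is $\tilde y\in[a,b]^p$ with $m_{\tilde y}=m_y+\theta$ and $\max_j|\tilde y_j-y_j|\le Cq^4n^{-1/2}$.*

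(ii) *Any two increasingly ordered $\sigma,\sigma'\in\Theta_n$ are joined by a Lipschitz path $\sigma(s)\in\Theta_n^+$, $0\le s\le1$, such that almost everywhere*
$$\|\dot\sigma(s)\|_1\le n^2,\qquad\Big|\frac d{ds}m_{\sigma(s)}-(m_{\sigma'}-m_\sigma)\Big|_\sigma\le n^{-1}.$$
*Outside a set of $s$ of measure at most $n^{-10}$, the entries of $\sigma(s)$ are at least $n^{-30}$ apart.*

*Proof* (i) Put $\varpi(x)=(x-a)(b-x)$. We seek $\tilde y_j=y_j+\varpi(y_j)g'(y_j)$ with $g\in\mathcal F_q$. These points lie in $[a,b]$ if $\|g\|\le1/(b-a)$.

The derivative of $g\mapsto p^{-1}m_{\tilde y}$ at zero is the bilinear form $\int\varpi f'g'\,dH_y$. By Markov's inequality, $|f'|\ge\|f\|/2$ on a subinterval of $[a,b]$ of length $cq^{-2}$. On its middle third $\varpi\ge cq^{-2}$. That third has $H_y$-mass at least $cq^{-2}$, since $(\log n)^{-3}=o(q^{-2})$. So the derivative has an inverse of norm at most $Cq^4$.

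The second derivative has norm at most $Cq^2$, again by Markov's inequality. The contraction principle gives a solution, unique in a ball $\|g\|\le Cq^4n^{-1/2}$. It is $Cq^6$-Lipschitz in $(y,\theta)$, when these are measured by $p^{-1}\|\cdot\|_1$ and by $p^{-1}$ times the dual norm.

(ii) Let $N=\lceil\sqrt p\,\rceil$. During the time interval $[(i-1)/N,i/N]$, move the coordinates with $j\equiv i\pmod N$ linearly from $\sigma_j$ to $\sigma'_j$. Call this path $y(s)$. It satisfies $\|\dot y\|_1\le Cn$.

Because the endpoints are ordered, $H_{y(s)}$ is within $Cn^{-1/2}$ of $(1-s)H_\sigma+sH_{\sigma'}$ in Kolmogorov distance. So (i) applies with $\theta=(1-s)m_\sigma+sm_{\sigma'}-m_{y(s)}$. It gives a path $\tilde y(s)$ with the same endpoints, with $m_{\tilde y(s)}$ exactly linear in $s$, and with speed at most $Cnq^6$ in $\ell^1$.

Finally, put
$$\sigma(s)=\tilde y(s)+n^{-10}s(1-s)\,(y^*-\tilde y(s)),$$
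with $y^*$ uniform on $[a,b]^p$. The total displacement from $y(s)$ is $o((\log n)^{-3})$, so the path stays in $\Theta_n^+$. The bound on the derivative follows from Lemma 1(ii). For fixed $s$, two entries are closer than $n^{-30}$ with probability at most $\min\{1,Cn^{-18}/(s(1-s))\}$. By Fubini's theorem some $y^*$ has the required property. □

### 6.2 Proofs of the main results

We set $\delta=\delta_0/50$, so that $R=n^{\delta_0/10}$.

*Proof of Theorem 2* Take the path of Lemma 7(ii), and an even $r\in[R^2,R^2+2]$. By Lemma 1(iii), the forms $V_{\sigma(s)}$ and $V_\sigma$ agree up to a factor $1+O(n^{-\delta_0})$. Put
$$\ell_s=s\langle\theta,T-m_\sigma\rangle_\sigma-\tfrac12s^2|\theta|_\sigma^2,\qquad D_s=\partial_s\log\mathsf p_{\sigma(s)}-\partial_s\ell_s,$$
and let $e(s)$ be the norm of $\mathbf 1_BD_s$ in $L^r(P_{\sigma(s)})$.

Outside the exceptional set of $s$, apply Lemma 6(i) at $\sigma(s)$. On $B$,
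$$\Big\langle\frac d{ds}m_{\sigma(s)},\,T-m_{\sigma(s)}\Big\rangle_{\sigma(s)}=\langle\theta,T-m_\sigma-s\theta\rangle_\sigma+O(R^2n^{-\delta_0}).$$
The first term on the right is $\partial_s\ell_s$. Hence $e(s)\le CR^2n^{-\delta_0}$.

On the exceptional set we use the pointwise bound $|\psi_j|\le Cn(1+\operatorname{tr}S_n)$, which is inherited from the score of the full data. On $B$ we have $\operatorname{tr}S_n=T(x)\le Cn$, so $e(s)\le Cn^4$. Altogether,
$$\int_0^1e(s)\,ds\le CR^2n^{-\delta_0}.$$

Now put $u_s=\mathbf 1_Be^{\ell_1-\ell_s}\mathsf p_{\sigma(s)}$ and $I_s=\int u_s$. Then $\partial_su_s=u_sD_s$, and $\ell_1-\ell_s\le4R^2$ on $B$. Hölder's inequality gives
$$\int|\partial_su_s|\le e(s)\,e^{4R^2/r}I_s^{1-1/r}\le Ce(s)(1+I_s).$$
Since $I_1\le1$, Gronwall's inequality shows that $I_s$ is bounded. Therefore $\int|u_1-u_0|\le CR^2n^{-\delta_0}$.

Here $u_0=\mathbf 1_Be^{\ell(T)}\mathsf p_\sigma$ and $u_1=\mathbf 1_B\mathsf p_{\sigma'}$. Lemmas 1(iii) and 6(ii) give $P_{\sigma'}(B^c)\le Cq/R^2$. The sum of the two errors is at most $R^{-1}$. □

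*Proof of Theorem 1* Put $\tau=R^{-2}$. By Lemma 1(ii), $|y|_\sigma\le C^q\max_k|y(x^k)|$. Also $|m_\sigma(x^k)|\le pb^k$. A grid in these coordinates therefore yields a finite set $\mathcal N\subset\Theta_n$ with $\log|\mathcal N|\le Cq^2$, such that each $\sigma\in\Theta_n$ has some $\gamma\in\mathcal N$ with $|m_\gamma-m_\sigma|_\sigma\le1$.

Let $\hat\sigma(y)$ minimize $|y-m_\gamma|_*$ over $\mathcal N$. By Lemma 1(iii),
$$|y-m_\sigma|_\sigma\le R\quad\Longrightarrow\quad(1-n^{-\delta_0})V_\sigma\le V_{\hat\sigma(y)}\le(1+n^{-\delta_0})V_\sigma.\tag{13}$$
We shall use that two $q$-dimensional normal laws with equal means, whose covariances agree up to a factor $1\pm s$, are within $C\sqrt q\,s$ in total variation.

*Step 1: from $T$ to $Y$.* Add to $T$ a noise with law $N(0,\tau^2V_{\hat\sigma(T)})$. By (13) and Chebyshev's inequality, replacing $V_{\hat\sigma(T)}$ by $V_\sigma$ costs at most $R^{-1}$. By Lemma 6(ii), the output is within $CR^{-1}$ of $N(m_\sigma,V_\sigma)$.

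*Step 2: from $Y$ to $\lambda$, near a given centre.* Fix $\gamma\in\mathcal N$. Put $\tilde Y=T+\tau\xi$, with an independent $\xi\sim N(0,V_\gamma)$. Let $\mathbb P_\sigma$ be the joint law of $(\lambda,\xi)$ under $\sigma$. Let $Q_\gamma$ be the conditional law of $\lambda$ given $\tilde Y$ under $\mathbb P_\gamma$. We claim that
$$|m_\sigma-m_\gamma|_\gamma\le R\quad\Longrightarrow\quad\|N(m_\sigma,V_\sigma)Q_\gamma-P_\sigma\|_{TV}\le CR^{-1}.\tag{14}$$
Take $\theta$, $\ell$ and $B$ from Theorem 2, with base point $\gamma$ and alternative $\sigma$. Put $B'=\{|\tilde Y-m_\gamma|_\gamma\le2R\}$. Consecutive measures in the list
$$\mathbb P_\sigma,\quad\mathbf 1_{B'}\mathbb P_\sigma,\quad\mathbf 1_{B'\cap B}\,e^{\ell(T)}\mathbb P_\gamma,\quad\mathbf 1_{B'\cap B}\,e^{\ell(\tilde Y)}\mathbb P_\gamma,\quad\mathbf 1_{B'}e^{\ell(\tilde Y)}\mathbb P_\gamma$$
differ by at most $CR^{-1}$. The reasons are, in order:

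- Chebyshev's inequality;
- Theorem 2;
- the independence of $\xi$, with $E|e^{\tau\langle\theta,\xi\rangle_\gamma}-1|\le C\tau R$;
- the bound $\ell(\tilde Y)\le2R^2$ on $B'$, with $\mathbb P_\gamma(B'\setminus B)\le\Pr(|\xi|_\gamma>R^3)\le e^{-R^5}$.

The density of the last measure relative to $\mathbb P_\gamma$ is a function of $\tilde Y$. So its conditional law of $\lambda$ given $\tilde Y$ is exactly $Q_\gamma$. As in Step 1, the law of $\tilde Y$ under $\mathbb P_\sigma$ is within $CR^{-1}$ of $N(m_\sigma,V_\sigma)$. This proves (14).

*Step 3: choosing the centre.* The centre must be close to $\sigma$ and nearly independent of $Y$. We use exponential weights, in the manner of McSherry and Talwar (2007). Given $Y$, draw $\gamma\in\mathcal N$ with probability proportional to
$$\exp\big(-|Y-m_\gamma|_{\hat\sigma(Y)}/\sqrt R\,\big),$$
and then draw from $Q_\gamma(Y,\cdot)$. This kernel does not involve $\sigma$.

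Compare it with the ideal procedure whose weights are $\exp(-|m_\sigma-m_\gamma|_\sigma/\sqrt R)$. These weights do not depend on $Y$. With probability at least $1-q/\sqrt R$, we have $|Y-m_\sigma|_\sigma\le R^{1/4}$. On this event (13) applies, and both normalizing sums are at least $1/2$.

The centres with $|m_\sigma-m_\gamma|_\sigma>R/2$ then have total probability at most $2|\mathcal N|e^{-\sqrt R/3}$ in either procedure. For the other centres, the two exponents differ by at most $CR^{-1/4}$. So the two procedures agree up to $CR^{-1/4}$ in total variation. By Lemma 1(iii), these other centres satisfy the hypothesis of (14). The output is therefore within $CR^{-1/4}$ of $P_\sigma$.

Since $CR^{-1/4}\le n^{-\delta}/2$, Steps 1 and 3 prove (i). Their composition depends on the data only through $T$, which is a function of the first $q$ traces. This proves (ii). □

*Proof of Theorem 3* Take $A=A_0$.

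(i) Truncate each $T(x^k)$ at $\pm2pM^q$, and round it to a multiple of $C^{-q}/n$. The result has at most $\exp(Cq^2)$ values. With probability tending to one, it differs from $T$ by at most $1/n$ in the norm $|\cdot|_\sigma$. The noise in Step 1 has scale $\tau\gg1/n$, so the two kernels above still work.

(ii) Let $\sigma^0$ satisfy (2) with $(\log n)^{-3}$ halved; equally spaced eigenvalues will do. Let $k$ be a small multiple of $\log n$. Consider the $k$-dimensional space $\mathcal L\subset\mathcal F_q^*$ of the functionals
$$\theta_g(f)=\int_a^bf'g'\,dx,\qquad g\in\mathcal F_k.$$
The coefficients of $g$ are at most $C^k\|g'\|_{L^2[a,b]}$. By Lemma 1(ii), $\|g\|_{\sigma^0}\le C^k\|g'\|_{L^2[a,b]}$, and hence
$$|\theta_g|_{\sigma^0}\ge C^{-k}\|g'\|_{L^2[a,b]}\ge n^{-1/4}\|g'\|_{L^2[a,b]}.$$
Lemma 7(i) now shows that
$$\text{every }\theta\in\mathcal L\text{ with }|\theta|_{\sigma^0}\le n^{1/4}\text{ equals }m_\sigma-m_{\sigma^0}\text{ for some }\sigma\in\Theta_n.\tag{15}$$
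This ball contains $n^{k/8}$ points that are $n^{1/8}$ apart. By Lemmas 1(iii) and 6(ii), $T$ identifies the corresponding spectra with probability tending to one. A statistic with $N$ values identifies them with average probability at most $Nn^{-k/8}$, even after randomization. This proves (ii).

(iii) If $2q'<k$, some $\theta\in\mathcal L$ of norm $n^{1/4}$ vanishes on $\mathcal F_{2q'}$. The corresponding spectrum shares its first $2q'$ moments with $\sigma^0$. By (1), the two spectra give the same law in $\mathcal G_{n,q'}$. In $\mathcal E_n$ they are separated by $T$ with probability tending to one. □

*Proof of Corollary 2* By Theorem 1 and the argument for Corollary 1, we may work in $\mathcal G_{n,q}$. By Lemma 1(iii), the covariance may be taken equal to $V_{\sigma^0}$ for all $\sigma$ with $|m_\sigma-m_{\sigma^0}|_{\sigma^0}\le R$, at a cost $o(1)$.

Suppose that $d_n^2/\sqrt q\to\infty$, and reject when
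$$|Y-m_{\sigma^0}|_{\sigma^0}^2>q+\min(d_n^2/2,\,q).$$
Chebyshev's inequality for the noncentral $\chi^2$ law handles the null and the alternatives at distance at most $R$. For a more distant alternative, acceptance is incompatible with $|Y-m_\sigma|_\sigma^2\le2q$. Indeed, the two together would give a distance $O(\sqrt q)$, by Lemma 1(iii).

For the lower bound, use (15) and the uniform prior on $\{\pm d_n/\sqrt k\}^k$ in an orthonormal basis of $\mathcal L$. The $\chi^2$ divergence of the Gaussian mixture from the null is $\cosh(d_n^2/k)^k-1$. It tends to zero when $d_n^4=o(k)$. □

*Proof of Proposition 1* The perturbed eigenvalues remain in decreasing order. For $j\le k$, the interlacing inequalities give two bounds. First, $\sqrt{n\lambda_j}$ is at least $\sqrt{\sigma_j}$ times the least singular value of the first $k$ rows of $(w_{jt})$. Second, it is at most the operator norm of the data matrix with its first $j-1$ rows removed.

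For standard Gaussian matrices $G$ with $n$ columns, Gordon (1985) gives $Es_{\min}(G)\ge\sqrt n-\sqrt k-1$ when $G$ has $k$ rows, and $E\|LG\|\le\sqrt n\,\|L\|+\|L\|_F$ for fixed $L$. By Gaussian concentration, with probability tending to one and for all $j\le k$,
$$1-\frac{\sqrt k+\log n}{\sqrt n}\le\sqrt{\frac{\lambda_j}{\sigma_j}}\le1+\frac{\log n}{\sqrt n}+\sqrt{\frac{\operatorname{tr}\Sigma}{n\sigma_j}}.$$
Here $\operatorname{tr}\Sigma=O(n)$, and $\sigma_j$ is at least a constant multiple of $\sqrt{n/k}$. Thus $\lambda_j/\sigma_j=1+O(n^{-5/24})=1+o(1/k)$, which identifies the perturbed subset. The last assertion follows as in Theorem 3(ii). □
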